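# Staggered Snapshots and a Cube-Root Law for SI Diffusion History Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion histories are usually reconstructed from snapshots, which test all nodes at the same moment. We ask whether this is a good use of the tests. Consider discrete-time SI diffusion with unknown sources and start time, and with known transmission probabilities bounded below by a constant. Suppose that each node receives one error-free test every Δ steps. We show that simultaneous testing has worst-case error Θ(Δ^{1/2}) for the infection times of nodes far from the sources. If each node is instead tested at its own random phase, one slightly slowed forward simulation has expected error O(Δ^{1/3}). This holds on every directed network, with no dependence on size or degrees, for every node whose expected infection time is at least Δ^{2/3} steps after the start. No schedule that ignores the test results does better in the worst case. We also determine the exact cost, up to constants, of small and of inexactly known transmission probabilities, and we obtain smaller errors on undirected networks whose balls grow quickly. Under SIR diffusion, every such schedule has worst-case error Ω(Δ).

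**Keywords:** Diffusion; SI Dynamics; Diffusion History Reconstruction; First-Passage Percolation; Minimax Rates

## 1. Introduction

Watching every computer, blog or water junction continuously is expensive, so the course of a diffusion must often be inferred from occasional inspections. Sefer and Kingsford (2016) posed this as the problem of reconstructing a history from snapshots. In one experiment they shift the transition times of each node by independent random amounts, and they find that reconstruction tolerates this noise well. A known shift of a node's clock, however, only means that the node is inspected at a different moment from its neighbors. This suggests introducing such shifts on purpose.

In this paper, we fix how often each node may be tested and ask which schedule reveals the most about the history. For SI diffusion, we show that independent random phases are optimal in the worst case among nonadaptive schedules, and that they are polynomially better than snapshots.

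Earlier work mostly treats the observations as given. Reconstruction from snapshots has been approached by likelihood maximization (Sefer and Kingsford, 2016), posterior sampling (Qiu et al., 2023) and mean-field smoothing (Göktürk, 2026). Other methods use partial timestamps (Rozenshtein et al., 2016; Chen, Tong and Ying, 2019) or belief propagation (Altarelli et al., 2014), which appears to be Bayes-optimal on random networks in many regimes (Ghio et al., 2023). These works do not bound the distance to the true infection times on arbitrary networks. The closest observation model is that of Sridhar, Routtenberg and Poor (2023), who test random nodes with noise. They prove guarantees for quickly estimating a cascade and its source on bounded-degree networks, and they leave optimal estimation open. The best network-independent accuracy that we can extract from earlier results has order Δ^{1/2}. It comes from simulating forward from the latest snapshot and applying the variance bound of Kesten (1993) and Aldous (2016).

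The exponent 1/3 is easy to guess on a path. While crossing $h^2$ nodes, the front drifts about $h$ steps from its expected schedule. One of these nodes is tested within $h$ steps of its infection once $h^3\approx\Delta$. The same balance governs the estimation of rough boundaries in images, where randomized designs are known to improve on grids (Korostelev and Tsybakov, 1993). On a general network, exponentially many routes may compete, and we know neither the route taken nor which tests were timely. Our main tool is that a single independent simulation predicts the time remaining until a given node's infection from all moments of the true diffusion at once (Theorem 4.3).

Let all transmission probabilities be at least $1/a$, where $a\le\Delta$, and let them be known within a factor $1+\delta\le2$. Let $\mu_v$ be the expected time from the start until $v$ is infected. Our contributions are:

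- Under SI with staggered tests, our method *DHR-replay* has expected error
$$O\Big((a^2\Delta)^{1/3}+(\delta a\Delta)^{1/2}+\frac{a\Delta}{\mu_v+a}\Big)$$
at every reachable node of every directed network. It consists of one shortest-path computation (Theorem 4.5).
- For $a\ge2$ and large $\Delta/a$, all three terms are necessary for every nonadaptive schedule and every estimator. Simultaneous snapshots have worst-case error $\Theta((a\Delta)^{1/2}+\delta\Delta)$ on nodes with $\mu_v\ge2\Delta$ (Theorems 4.7 and 5.1).
- For constant $a$, $\delta=0$ and nodes far from the sources, the error is $O(\Delta^{1/(d+2)})$ on undirected networks with $d$-dimensional ball growth, and $O(\log\Delta)$ under exponential growth (Theorem 4.6).
- Under SIR, every nonadaptive schedule has worst-case error $\Omega(\Delta)$, even arbitrarily far from the sources (Theorem 5.2).

For constant $a$ and $\delta=0$, snapshots therefore need order $\Delta^{1/3}$ times as many tests to match staggering in the worst case. Our results are theoretical, and we have not optimized the constants.

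## 2. SI Diffusion Dynamics

Let $G=(V,E)$ be a finite directed graph. An undirected graph has both orientations of each edge. A nonempty set $A$ of sources is infected at time $t_{start}$. In each step, each edge $e$ from an infected node to a susceptible node transmits independently with probability $p_e\ge1/a$.

Equivalently, the edges have independent delays $\omega_e\sim\mathrm{Geom}(p_e)$ on $\{1,2,\dots\}$, and $v$ is infected at time $t_v=t_{start}+d(A,v)$, where $d$ is shortest-path distance under $\omega$. The infected sets $I_s$ form a Markov chain: given the past, the diffusion continues from $I_s$ as if all delays were drawn afresh. We only estimate $t_v$ for nodes reachable from $A$. The letters $C,c$ denote positive absolute constants, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

| Symbol | Definition |
|---|---|
| $a$ | upper bound on the mean delays $1/p_e$ |
| $\hat p_e,\ \delta$ | known estimate of $p_e$, and its relative error |
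| $g(B,U)$ | $\mathbb E\,d(B,U)$, for node sets $B,U$ |
| $\mu_v$ | $g(A,v)$ |
| $\Delta$ | testing period |
| $f_u$ | time of the first positive test of $u$ |
| $\eta$ | slowdown of the simulation |

**Table 1.** Table of symbols

The next lemma is an exponential form of the martingale argument of Aldous (2016).

**Lemma 2.1.** *Let $U$ be reachable from $B$, and put $T=d(B,U)$ and $\mu=g(B,U)$.*

*(i) Adding out-neighbors of $B$ to $B$, or in-neighbors of $U$ to $U$, decreases $g(B,U)$ by an amount in $[0,a]$.*

*(ii) $\mathbb E e^{x(T-\mu)}\le e^{a\mu x^2}$ for $|x|\le1/(2a)$. Consequently, for $y>0$,*
$$P(|T-\mu|>y)\le2\exp\Big(-\frac{y^2}{4a(\mu+y)}\Big),\qquad \|T-\mu\|_4\le C\sqrt{a(\mu+a)}. \tag{1}$$

*Proof.* (i) Let $B'$ be the enlarged set. A shortest path from $B'$ to $U$ can be chosen using only the delays of edges with heads outside $B'$. If it starts outside $B$, prepend an edge from $B$. The delay of that edge is independent of the choice and has mean at most $a$. For $U$, reverse all edges.

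(ii) Run the diffusion from $B$ at time 0. Before it meets $U$, the decrease $\gamma=g(I_s,U)-g(I_{s+1},U)$ lies in $[0,a]$ and has conditional mean 1. Put $\theta=-\ln(1-ax)/a$, so that $\theta\le x+ax^2$. Convexity gives $e^{-\theta\gamma}\le1-x\gamma$, whose conditional mean is $1-x\le e^{-x}$. Thus $\exp(\theta g(I_s,U)+xs)$, stopped at $T$, is a nonnegative supermartingale, and $\mathbb Ee^{xT}\le e^{\theta\mu}$. Taking $x=\pm y/(2a(\mu+y))$ gives the tail bound. Integrating it gives the norm bound. □

## 3. History Reconstruction under a Testing Budget

A *test* reveals the current state of one node. A *schedule* is a possibly random subset of $V\times\mathbb Z$ that is independent of the diffusion. In particular, it does not adapt to test results. It has *period* $\Delta$ if, for every node $u$,
$$\limsup_{\Lambda\to\infty}\ \Lambda^{-1}\,\mathbb E\,\#\{\text{tests of }u\text{ in }[0,\Lambda)\}\le1/\Delta .$$
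A schedule is *simultaneous* if all nodes are tested at the same times. For an integer $\Delta$, the *staggered* schedule gives each node an independent uniform phase modulo $\Delta$ and tests it at all times with that phase.

**Problem 1.** We are given $G$, a period $\Delta\ge a$, and estimates satisfying $\hat p_e\le p_e\le(1+\delta)\hat p_e$, where $0\le\delta\le1$. The sources and the start time are unknown. Choose a schedule of period $\Delta$ and compute estimates $\hat t_v$ from its results so that $\mathbb E|\hat t_v-t_v|$ is small.

Such estimates also order the nodes. Two nodes are ordered correctly whenever their infection times differ by more than the sum of their errors.

## 4. Reconstruction by a Slowed Replay (*DHR-replay*)

Our method develops the forward-simulation baseline *GreedyForward* of Sefer and Kingsford (2016). Every positive test seeds the simulation. The simulation runs slightly too slowly, so that old seeds lose to recent ones.

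**Algorithm 1** *DHR-replay*, with parameter $\eta\in(0,1]$

1. Let $f_u$ be the time of the first positive test of $u$, or $\infty$ if there is none.
2. Draw independent delays $\hat\omega_e\sim\mathrm{Geom}(\hat p_e)$, with distances $\hat d$.
3. Return $\hat t_v=\min_u\{f_u+(1+\eta)\hat d(u,v)\}$ for every $v$.

Step 3 is one run of Dijkstra's algorithm and takes time $O(|E|+|V|\log|V|)$. Whether $\hat t_v\le t$ depends only on tests made by time $t$, so the method can run in real time. Its output is a list of times and need not be a feasible SI trajectory.

### 4.1. Comparing the Replay with the Diffusion

Fix $v$, set $t_{start}=0$, and write $\mu=\mu_v$. Let $\omega'$ be an independent copy of $\omega$, with distances $d'$. Define
$$J_r=\{u:d'(u,v)\le r\},\qquad R(s)=d'(I_s,v),\qquad H(s)=\min(s,t_v)+R(s).$$
The sets $J_r$ form an SI diffusion from $v$ on the reversed graph, independent of $(I_s)$. The variable $H(s)$ is the infection time of $v$ if the replay takes over at time $s$. It has the law of $t_v$, and it equals $t_v$ for $s\ge t_v$. Since $R$ is nonincreasing, $H(s+1)\le H(s)+1$.

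**Lemma 4.1.** *For all integers $s,\ell\ge0$, $\ \|H(s+\ell)-H(s)\|_4\le C\sqrt{a(\ell+a)}$.*

*Proof.* Condition on $I_0,\dots,I_s$ and put $B=I_s$. We may assume $v\notin B$. The idea is to grow $J$ until it is close to $B$, and then to cross the remaining gap in two ways.

Fix $y>0$. Let $\kappa$ be the first $r$ with $g(B,J_r)\le\ell+y+a$, and condition also on $J_0,\dots,J_\kappa$. Put $U=J_\kappa$ and $\nu=g(B,U)$. If $\kappa=0$, then $U=\{v\}$. If $\kappa>0$, then $\nu>\ell+y$ by Lemma 2.1(i). In both cases $B\cap U=\emptyset$.

By the strong Markov property, the variables $d''(u,U):=(d'(u,v)-\kappa)^+$ are jointly distributed as distances to $U$ under fresh delays. They are independent of the future of $(I_s)$. Let $\tau$ be the number of further steps that the true diffusion needs to meet $U$, and put
$$T_1=d''(B,U),\qquad T_2=\min(\tau,\ell)+d''(I_{s+\ell},U).$$
By the Markov property, both variables have the law of $d(B,U)$.

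We always have $H(s)=s+\kappa+T_1$. We also have $H(s+\ell)=s+\kappa+T_2$ if $\kappa=0$ or if $I_{s+\ell}$ misses $U$. When $\kappa>0$ and $|T_2-\nu|\le y$, we have $T_2>\ell$, so $I_{s+\ell}$ does miss $U$. Applying (1) to $T_1$ and $T_2$ therefore gives
$$P\big(|H(s+\ell)-H(s)|>2y\big)\le4\exp\Big(-\frac{y^2}{4a(\ell+a+2y)}\Big).$$
Integrating over $y$ proves the claim. □

**Lemma 4.2.** $\big\|\max_{s\ge0}|H(s)-\mu|\big\|_4\le C\sqrt{a(\mu+a)}$.

*Proof.* We use Kolmogorov's chaining. Let $n\ge0$ be the least integer with $S:=2^n\lceil a\rceil\ge\mu$, so that $S\le2(\mu+a)$. For $0\le j\le n$, split $[0,S]$ into $2^j$ equal intervals. By Lemma 4.1, the largest absolute increment of $H$ over these intervals has $L^4$ norm at most $C2^{j/4}\sqrt{aS2^{-j}}$. These bounds sum to $C\sqrt{aS}$.

Every multiple of $\lceil a\rceil$ in $[0,S]$ is reached from 0 using at most one interval of each level, and $H(0)$ satisfies (1). This gives the bound at those multiples. Intermediate times cost at most $\lceil a\rceil$ more, because $H(s+1)\le H(s)+1$.

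Finally, let $s>S$. If $t_v\le S$, then $H(s)=H(S)$. Otherwise $\mu\le H(s)\le H(S)+t_v-\mu$, and (1) applies to $t_v$. □

**Theorem 4.3.** *For $\eta\in(0,1]$, let $W$ be the least number such that*
$$|R(s)-(t_v-s)|\le\tfrac\eta2\,(t_v-s)+W\qquad\text{for all }0\le s\le t_v. \tag{2}$$
*Then $W\ge0$ and $\mathbb EW\le Ca/\eta$.*

*Proof.* Taking $s=t_v$ shows that $W\ge0$. For $k\ge0$, put $L_k=2^ka/\eta^2$, and let $\sigma_k$ be the first $s$ with $g(I_s,v)\le L_k$. Then $t_v\ge\sigma_0\ge\sigma_1\ge\cdots$, and $\sigma_k=0$ for large $k$. Define
$$Y_k=\max_{s\ge\sigma_k}|H(s)-\sigma_k-g(I_{\sigma_k},v)|.$$
Lemma 4.2, applied to the diffusion restarted at the stopping time $\sigma_k$, gives $\|Y_k\|_4\le C2^{k/2}a/\eta$.

The left side of (2) equals $|H(s)-H(t_v)|$. It is at most $2Y_0$ for $s\ge\sigma_0$, and at most $2Y_{k+1}$ for $\sigma_{k+1}\le s<\sigma_k$. In the second case $\sigma_k>0$, so $g(I_{\sigma_k},v)>L_k-a$ by Lemma 2.1(i). Hence
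$$t_v-s\ge H(t_v)-\sigma_k\ge L_k-a-Y_k.$$
It follows that
$$W\le2Y_0+\sum_{k\ge0}\big(2Y_{k+1}+Y_k+a-2^{k-1}a/\eta\big)^+.$$
Since $(X-z)^+\le X^4/z^3$ for $X\ge0$ and $z>0$, the $k$th summand has mean at most $C2^{-k}a/\eta$. □

### 4.2. Finding a Timely Test

We treat general and rapidly growing networks together. A *$(D,M)$-partition* divides $V$ into cells of at least $M$ nodes, such that each node can reach every node of its cell by a path of at most $D$ edges. The singletons form a $(0,1)$-partition of any graph. The partition is used only in the analysis.

**Theorem 4.4.** *Suppose that $G$ has a $(D,M)$-partition, and put $b=a(D+1)$. Under the staggered schedule, for every integer $K\ge1$,*
$$\mathbb E|\hat t_v-t_v|\le C\Big(\frac a\eta+(\eta+\delta)bK+\frac\Delta{MK}+\frac{b\Delta}{M(\mu+b)}+\mathcal E\Big), \tag{3}$$
*where $\mathcal E=0$ if $D=0$, and $\mathcal E=b+a\ln(3Ma/\eta)$ otherwise.*

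*Proof.* Realize $\hat\omega_e$ as a sum of $\omega'_e$ independent $\mathrm{Geom}(\hat p_e/p_e)$ variables. This sum has law $\mathrm{Geom}(\hat p_e)$. Moreover,
$$\hat\omega_e\ge\omega'_e,\qquad \mathbb E[\hat\omega_e\mid\omega']\le(1+\delta)\omega'_e.$$

*Step 1: the estimate is not too early.* A node $u$ with $t_u\ge t_v$ contributes at least $t_v$ to the minimum in Algorithm 1. A node with $t_u=s<t_v$ contributes at least $s+(1+\eta)R(s)$. Since $(1+\eta)(1-\eta/2)\ge1$, inequality (2) gives $\hat t_v\ge t_v-2W$. Thus
$$\mathbb E|\hat t_v-t_v|\le\mathbb E(\hat t_v-t_v)+4\,\mathbb EW. \tag{4}$$

*Step 2: many distinct cells are good places to restart.* For $s\le t_v$, let $u(s)$ be the first node of $I_s\cap J_{R(s)}$ in a fixed ordering of $V$. Condition on $\omega$ and set $r_0=0$. Given $r_i$, let $s_i=\min\{t_u:u\in J_{r_i}\}$, and let $Q_i$ be the cell of $u(s_i)$. Then $R(s_i)\le r_i$, and $u(s_i)$ is infected at time $s_i$. There are two cases.

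- If $Q_i$ contains no source, let $r_{i+1}$ be the first $r$ such that $J_r$ contains a node infected strictly before every node of $Q_i$.
- If $Q_i$ contains a source, stop. Put $N=i+1$, and put $r_j=\max(r_i,d'(A,v))$ for all $j\ge N$.

The times $s_i$ decrease, and $s_{i+1}$ precedes every infection in $Q_i$. Hence $Q_0,\dots,Q_{N-1}$ are distinct.

In the first case, the earliest node of $Q_i$ has an in-neighbor that was infected earlier. That neighbor reaches $u(s_i)\in J_{r_i}$ in at most $D+1$ edges. In the second case, a source reaches $u(s_i)$ in at most $D$ edges. By the strong Markov property of $J$, the increment $r_{i+1}-r_i$ is conditionally dominated by a sum of $D+1$ variables with law $\mathrm{Geom}(1/a)$. Therefore $\|r_j\|_2\le2bj$.

Suppose $\mu>0$. The event $N\le j$ implies $r_j\ge d'(A,v)$, and (1) gives $P(d'(A,v)<\mu/2)\le Ca/\mu$. So $P(N\le j)\le Ca/\mu+\min(1,16b^2j^2/\mu^2)$. Summing, and also using $N\ge1$, we obtain
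$$\mathbb E\frac1N=\sum_{j\ge1}\frac{P(N\le j)}{j(j+1)}\le\frac{Cb}{\mu+b}. \tag{5}$$
This bound is trivial when $\mu=0$.

*Step 3: one of these cells is tested promptly.* Fix $M$ marked nodes in every cell. Given $\omega$ and $\omega'$, the lags $f_u-t_u$ of reachable nodes are independent and uniform on $\{0,\dots,\Delta-1\}$. Let $w$ have the least lag among the marked nodes of the cells $Q_i$ with $i<\min(K,N)$. The minimum of $m$ lags has mean at most $\Delta/m$, so (5) gives
$$\mathbb E(f_w-t_w)\le\frac\Delta{MK}+\frac{Cb\Delta}{M(\mu+b)}. \tag{6}$$

For $s\le t_v$, let $\xi(s)$ and $\xi'(s)$ be the maxima of $(t_z-s)^+$ and $(d'(z,v)-R(s))^+$, respectively, over the marked nodes $z$ in the cell of $u(s)$. Put
$$Z=\max_{s\le t_v}\{\xi(s)-\eta(t_v-s)\},\qquad Z'=\max_{s\le t_v}\{\xi'(s)-\eta(t_v-s)\}.$$

Let $w\in Q_i$, and write $s=s_i$ and $j=t_v-s$. We have $R(s)\le r_K$. Also (2) gives $R(s)-j\le W+\eta j/2$ and $j\le2(R(s)+W)$. Bound $\hat t_v$ using the seed $w$ and an $\omega'$-shortest path from $w$ to $v$. Since $(1+\eta)(1+\delta)\le1+\eta+2\delta\le4$,
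$$\begin{aligned}\mathbb E[\hat t_v-t_v\mid\omega,\omega',\text{phases}]&\le(f_w-t_w)+(R(s)-j)+(\eta+2\delta)R(s)+\xi(s)+4\xi'(s)\\&\le(f_w-t_w)+C\big(W+(\eta+\delta)r_K\big)+Z+4Z'.\end{aligned} \tag{7}$$

*Step 4: moving within a cell is cheap.* If $D=0$, then $Z=Z'=0$. Otherwise put $x=1/(2a)$. Lemma 2.1(ii), applied to a one-edge graph, gives $\mathbb Ee^{x\omega_e}\le e$. So the total delay $\Sigma$ of a fixed path of at most $D$ edges satisfies $\mathbb Ee^{x\Sigma}\le e^D$.

Condition on $\omega'$ and $I_0,\dots,I_s$, on the event $s\le t_v$. This determines $u(s)$, and the conditional mean of $e^{x\xi(s)}$ is at most $Me^D$. Both $\xi(s)$ and $t_v-s$ are increasing functions of the fresh delays that govern the future. An increasing and a decreasing function of independent variables are nonpositively correlated (Harris, 1960). Hence
$$\mathbb Ee^{xZ}\le\mathbb E\sum_{s\le t_v}e^{x\xi(s)}e^{-x\eta(t_v-s)}\le Me^D\,\mathbb E\sum_{s\le t_v}e^{-x\eta(t_v-s)}\le Me^D\Big(1+\frac{2a}\eta\Big).$$

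For $Z'$, condition on $\omega$ instead. Then $t_v-s$ is fixed, and $R(s)$ is a stopping time for $J$ at which $u(s)$ is determined. The conditional mean of $e^{x\xi'(s)}$ is at most $Me^D$, so the same bound holds for $\mathbb Ee^{xZ'}$. Jensen's inequality gives $\mathbb EZ,\mathbb EZ'\le C\mathcal E$.

Combining (4), (6), (7), Theorem 4.3 and $\mathbb Er_K\le2bK$ proves (3). □

### 4.3. Error Bounds

**Theorem 4.5.** *In Problem 1, use the staggered schedule and $\eta=(a/\Delta)^{1/3}$. On every directed graph, for every source set and start time, every reachable node satisfies*
$$\mathbb E|\hat t_v-t_v|\le C\Big((a^2\Delta)^{1/3}+(\delta a\Delta)^{1/2}+\frac{a\Delta}{\mu_v+a}\Big).$$

*Proof.* Apply (3) to the singleton partition, with $K=\lceil(\Delta/(a(\eta+\delta)))^{1/2}\rceil$. The second and third terms of (3) sum to at most $2((\eta+\delta)a\Delta)^{1/2}+2a$. Finally, $a/\eta=(\eta a\Delta)^{1/2}=(a^2\Delta)^{1/3}\ge a$. □

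The algorithm does not need to know $\delta$. The last term is at most the first once $\mu_v\ge(a\Delta^2)^{1/3}$.

The theorem extends to SEI diffusion when tests distinguish the three states. Split each node into an exposed copy and an infected copy, joined by an edge with the $E\to I$ probability, and impose the assumptions of Problem 1 on these edges too. The result is an SI diffusion. In Step 3, at least half of the candidates come from distinct original nodes and so have independent lags. Only the constant in (6) changes.

**Theorem 4.6.** *Let $G$ be undirected and $\delta=0$. Let $h\ge1$ be an integer such that every ball of radius $h$ contains at least $\Delta/(ah^2)$ nodes. With the staggered schedule and $\eta=1/h$, every reachable node with $\mu_v\ge ah^2$ satisfies*
$$\mathbb E|\hat t_v-t_v|\le Ca(h+\ln\Delta).$$

*Proof.* Take a maximal set of centers at pairwise distance greater than $2h$, and assign each node to a nearest center. Each cell contains the radius-$h$ ball around its center and lies within distance $2h$ of that center. This is a $(4h,M)$-partition with $M=\lceil\Delta/(ah^2)\rceil$. Apply (3) with $K=h$. The first four terms are $O(ah)$, and $Ma/\eta\le(1+h)\Delta$. □

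For constant $a$, balls of size $\Omega(h^d)$ allow $h=O(\Delta^{1/(d+2)})$. For example, the error is $O(\Delta^{1/4})$ on large square grids. Exponentially growing balls allow $h=O(\log\Delta)$.

**Theorem 4.7.** *If all nodes are tested at the times of one residue class modulo $\Delta$, and $\eta=(a/\Delta)^{1/2}$, then every reachable node with $\mu_v\ge2\Delta$ satisfies $\mathbb E|\hat t_v-t_v|\le C((a\Delta)^{1/2}+\delta\Delta)$.*

*Proof.* Inequality (4) holds for this schedule too. The event $t_v<\Delta$ has probability at most $Ca/\Delta$ by (1), and $\hat t_v\le f_v<t_v+\Delta$ always holds. Off this event, let $s\ge0$ be the last snapshot time not exceeding $t_v$. Then $f_{u(s)}\le s$, and (2) gives $R(s)\le2\Delta+W$. Using the seed $u(s)$ as in (7), the conditional mean of $\hat t_v-t_v$ is at most $C(W+(\eta+\delta)\Delta)$. Apply Theorem 4.3. □

## 5. Lower Bounds

The estimators in this section may be randomized, may use unlimited computation and all test results, and are told the sources.

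We use the standard two-point method. Let $t_{start}$ be uniform on $\{0,\dots,\Lambda-1\}$. Couple two histories so that their evolution relative to $t_{start}$ is independent of $t_{start}$ and of the schedule. Let $X$ be the set of pairs $(u,x)$ for which they disagree on the state of $u$ at time $t_{start}+x$.

A fixed pair is tested with probability at most $1/\Delta+o(1)$ as $\Lambda\to\infty$. The union bound and Fatou's lemma give
$$P(\text{some test result differs})\le\mathbb E|X|/\Delta+o(1). \tag{8}$$
For a simultaneous schedule, $|X|$ may be replaced by the number of distinct offsets $x$ occurring in $X$. When all results agree, the estimator returns the same value on both histories if we give it the same coins. Its two errors at $v$ then sum to at least the difference between the two infection times of $v$.

### 5.1. SI Diffusion

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Let $a\ge2$, $0\le\delta\le1$, $\Delta\ge C_0a$ and $n\ge1$. Let $G$ be the undirected path $u_0,\dots,u_n$, with source $u_0$ and $\hat p_e=1/a$. For every schedule of period $\Delta$ and every estimator, there are a start time and probabilities $p_e\in\{1/a,(1+\delta)/a\}$ for which the expected error, averaged over the nodes $u_i$ with $i\ge n/2$, is at least*
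$$c\big((a^2\Delta)^{1/3}+(\delta a\Delta)^{1/2}+\Delta/n\big).$$
*For simultaneous schedules, the same holds with the bound $c((a\Delta)^{1/2}+\delta\Delta)$.*

These nodes have $an/4\le\mu_v\le an$, so the first bound matches Theorem 4.5 term by term.

*Proof.* Put $\varphi(K)=a\sqrt K+\delta aK$. Let $\zeta$ be the difference of independent $\mathrm{Geom}(1/a)$ and $\mathrm{Geom}((1+\delta)/a)$ variables. Its mean lies in $[\delta a/2,\delta a]$, its variance lies in $[a^2/2,2a^2]$, and its fourth central moment is at most $Ca^4$.

Let $S_j$ be a sum of $j$ independent copies of $\zeta$. Then $\mathbb E|S_j|\le2\varphi(K)$ for $j\le K$. For $K/2\le j\le K$, both $\|S_j\|_2$ and $\|S_j\|_4$ are within constant factors of $\varphi(K)$. The Paley–Zygmund inequality gives an absolute constant $c_1\in(0,1/4]$ with
$$P\big(|S_j|\ge c_1\varphi(K)\big)\ge c_1\qquad(K/2\le j\le K). \tag{9}$$

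Let $K$ be the largest positive integer with $4K\varphi(K)\le c_1\Delta/2$. It exists when $C_0$ is large. Maximality gives $\varphi(K)\ge c\Delta/K$. The defining inequality gives
$$\Delta/K\ge c\big((a^2\Delta)^{1/3}+(\delta a\Delta)^{1/2}\big). \tag{10}$$

*Case $n\ge4K$.* Place $\lfloor n/(4K)\rfloor$ edge-disjoint blocks of $2K$ consecutive edges in the far half of the path. In each block, an independent fair coin chooses one half to have probability $1/a$, and the other half has probability $(1+\delta)/a$. All remaining edges have probability $1/a$.

Fix a block. Form a second history by exchanging its two halves, together with their probabilities and delays. This preserves the prior and changes no infection time outside the block. At position $i$ of the block, the change is distributed, up to sign, as $S_{\min(i,2K-i)}$.

Thus $\mathbb E|X|\le4K\varphi(K)$, and by (8) the tests differ with probability at most $c_1/2+o(1)$. By (9), every node with $K/2\le i\le3K/2$ has expected error at least $c\varphi(K)$ under the prior, for large $\Lambda$. Such nodes form a constant fraction of the far half. Since $\varphi(K)\ge c\Delta/K\ge c\Delta/n$, the claim follows from (10).

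*Case $n<4K$.* Give all edges probability $1/a$. Form the second history by delaying the start by $k=\lfloor\Delta/(4n)\rfloor$ steps. The choice of $K$ ensures $k\ge1$. Here $|X|=(n+1)k\le\Delta/2$, so one of the two priors has average error at least $ck$. Since $k\ge\Delta/(8n)\ge c\Delta/K$, the claim again follows from (10).

*Simultaneous schedules.* Take $K=\lfloor c_1\Delta/(4a)\rfloor$. If $n\ge4K$, exchange half-blocks as before. The histories disagree only while the block is being crossed, which takes expected time at most $2Ka\le c_1\Delta/2$. The average error is therefore at least $c\varphi(K)$, which has order $(a\Delta)^{1/2}+\delta\Delta$. If $n<4K$, delay the start by $k=\lfloor\Delta/4\rfloor$. The expected number of offsets with a disagreement is at most $na+k\le\Delta/2$, so the error is at least $c\Delta$. □

The term $ah$ in Theorem 4.6 is also necessary when $a\ge2$, $h$ is large and $ah^3\le\Delta$. Attach $m=\lceil2\Delta/(ah^3)\rceil$ leaves to each node of a long path, by edges of probability 1. Every ball of radius $h$ then has at least $(h-1)m\ge\Delta/(ah^2)$ nodes. Testing a leaf is equivalent to testing its neighbor one step earlier. The path is therefore observed with period $\Delta/(m+1)\ge ah^3/4$, and Theorem 5.1 gives error $\Omega(ah)$.

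### 5.2. SIR Diffusion

Under SIR, an infected node may recover after each round of transmission attempts. A route can then close permanently, and no schedule helps in the worst case.

**Theorem 5.2.** *Let all transmission and recovery probabilities be $1/2$, and let $\Delta\ge4$ and $m\ge0$. There is a directed graph with a source set, and a set of nodes comprising at least half of $V$ and lying at distance $m+1$ from the sources, with the following property. For every schedule of period $\Delta$ and every estimator, some start time makes the average of $\mathbb E[\,|\hat t_z-t_z|;\ t_z<\infty\,]$ over these nodes $z$ at least $c\Delta$.*

*Proof.* Put $\ell=\lfloor\Delta/4\rfloor$. Take layers $0,\dots,m+\ell$ of $k$ nodes each, with all edges from each layer to the next. Layer 0 is the source set. Choose $k$ so that $(m+\ell)k2^{-k}\le1/2$. With probability at least $1/2$, every layer $i$ is then completely infected exactly at offset $i$.

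Fix a node $x$ in layer $m$ and a node $y$ in layer $m+\ell$. Add as many sinks as there are layer nodes, each with in-edges from $x$ and $y$ only.

For a sink $z$, draw all transmission coins and infectious periods in advance. Consider the event that the layers are infected on time, that $x$ and $z$ have infectious periods of one step, and that the first coin of the edge $(y,z)$ succeeds. This event has probability at least $1/16$. On it, the first coin of the edge $(x,z)$ decides whether $z$ is infected at offset $m+1$ or at offset $m+\ell+1$.

Flipping that coin preserves the law of the process and affects no other node. It changes the state of $z$ at only $\ell+1\le\Delta/2$ offsets. By (8), applied conditionally on the event, all tests agree with probability at least $1/2-o(1)$. The expected error at $z$ is therefore at least $c\ell$. Average over the sinks and then fix the start time. □

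## 6. Conclusions

For SI diffusion with known transmission probabilities bounded below, and for nodes far from the sources, the best worst-case accuracy of a nonadaptive schedule of period Δ has order $\Delta^{1/3}$. Random phases and one slowed simulation attain it on every network, while simultaneous snapshots attain only $\Delta^{1/2}$. Up to constants, no network is harder than a path, and tests made after the estimated infection time are not needed. Staggering also reduces the cost of inexact transmission probabilities from $\delta\Delta$ to $(\delta\Delta)^{1/2}$. Our upper bounds assume error-free tests and no recovery, and our lower bounds do not cover adaptive schedules. It remains to handle false positives and to identify the networks on which the gain survives under SIR.
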